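# The Price of Uniform Stability in First-Order Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attia and Koren (2022) showed that smooth convex empirical risk minimization in Euclidean geometry admits convergence rate $O(\log^2 n/T^2)$ with uniform stability $O(T^2/n)$, and asked whether the logarithms can be removed. The answer depends on how the sample is accessed. We give a randomized algorithm that makes $O(T)$ passes over the sample in expectation, has expected error $O(1/T^2)$, and is $O(T^2/n)$-uniformly stable for every value of its random seed. It works for every norm and every strongly convex regularizer. In contrast, we prove that no deterministic method using only values and gradients of the empirical risk attains these two bounds. The best rate that such a method can guarantee for all $n$, with stability $O(T^2/n)$, is $\Theta(1/(T\log T))$.

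## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be a sample and let $F_S(x)=\frac1n\sum_{i=1}^n\ell(x;z_i)$ be the empirical risk of a convex, smooth and Lipschitz loss. The expected excess population risk of an algorithm is at most its optimization error on $F_S$ plus its uniform stability (Bousquet and Elisseeff, 2002). One therefore wants to make both small with little computation.

After $T$ steps, gradient descent has error $O(1/T)$ and stability $O(T/n)$ (Hardt et al., 2016). Nesterov's method has error $O(1/T^2)$. Its stability is $O(T^2/n)$ on quadratics (Chen et al., 2018), but deteriorates exponentially on general smooth losses (Attia and Koren, 2021).

Attia and Koren (2022) restored stability by solving regularized problems to high precision. For $\beta$-smooth, $G$-Lipschitz losses and initial distance $D$, their main theorem turns a Euclidean method of rate $T^{-\gamma}$ into one with

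$$
\text{error }\ O\Big(\frac{\beta D^2}{T^\gamma}\max\Big\{1,\log^\gamma\frac{\beta Dn}{G}\Big\}\Big)
\qquad\text{and stability }\ O\Big(\frac{G^2T^\gamma}{\beta n}\Big).
$$

For general norms they obtained error $\widetilde O(1/T)$ with stability $O(T/n)$. They left the removal of the logarithmic factors as an open problem.

### 1.1 Contributions

**Stable acceleration for general norms.** Our first result removes the logarithms, at the accelerated rate and in every geometry. Work is measured in passes. One pass is $n$ evaluations of a loss gradient, the cost of computing $\nabla F_S$ once. The formal statement is Theorem 4.

**Theorem 1 (informal).** *For convex, smooth and Lipschitz losses in any norm, there is a randomized algorithm that makes $O(T)$ passes in expectation and has expected error $O(1/T^2)$. For every fixed seed it is $O(T^2/n)$-uniformly stable.*

Running it with parameter $\lceil T^{\gamma/2}\rceil$ gives error $O(T^{-\gamma})$ and stability $O(T^\gamma/n)$ for every $0<\gamma\le2$. These are all the pairs of bounds in both theorems of Attia and Koren (2022), without logarithms. Unlike their conversion, our algorithm is not black-box, and it samples gradients of individual losses.

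**Limits of full-gradient methods.** Some such change is unavoidable, as Theorems 7 and 12 show.

**Theorem 2 (informal).** *Let $L=\min\{T,\log(n/T^2)\}\ge1$. In Euclidean geometry, every deterministic $O(T^2/n)$-uniformly stable method that makes $T$ queries to $(F_S,\nabla F_S)$ has worst-case error*

$$
\Omega\Big(\frac{L}{T^2\log(2+L)}\Big).
$$

*There is such a method with error $O(1/(T\log T))$ for all $n$, which matches this bound when $L=T$.*

For $T^3\le n\le e^T$, stability thus costs these methods a factor of $\Omega(\log n/\log\log n)$. The upper bound improves on Attia and Koren (2022) within their own model once $\log^2n\gg T/\log T$.

**Examples.** On the unit $\ell_p$ ball, $1<p\le2$, Theorem 1 with regularizer $\|x\|_p^2/(2(p-1))$ gives error $O(1/((p-1)T^2))$. On the simplex, with the $\ell_1$ norm and negative entropy, it gives $O(\log d/T^2)$. In both cases the stability is $O(T^2/n)$.

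**Open problems.** When $n$ is polynomial in $T$, the overhead for full-gradient methods lies between $\log n/\log\log n$ and $\log^2n$. We do not determine it exactly. We also do not know whether a deterministic method can have error $O(1/T)$ and stability $O(T/n)$ in all norms.

### 1.2 Related work

Vary et al. (2025) extended the black-box conversion to $\ell_p$ geometries, and Diakonikolas and Guzmán (2021) gave accelerated methods for the corresponding regularized problems. Zhang et al. (2023) used regularization for reproducibility. Vansover-Hager et al. (2026) used it to stabilize Mirror Descent with respect to its initialization. All these stabilization guarantees carry logarithmic overheads.

The closest predecessor of Theorem 1 is accelerated variance reduction (Lan and Zhou, 2018; Allen-Zhu, 2018). Applied to the regularized risk, it gives stability in expectation after $O((1+T/\sqrt n)\log(nT))$ passes. This is already $O(T)$ when $\log n\lesssim T\le e^{\sqrt n}$. Theorem 1 covers all $n$ and $T$ and gives stability for every seed. We do not claim that its number of passes is optimal.

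Our solver combines estimate sequences (Nesterov, 2004), a relative-error test in the style of Monteiro and Svaiter (2013), dual averaging (Xiao, 2010) and control variates (Johnson and Zhang, 2013). Averaging over subsamples is a known way to gain stability (Elisseeff et al., 2005), and Wang et al. (2017) used stability to analyze subsampled proximal problems.

The instability results of Attia and Koren (2021) and Vansover-Hager et al. (2026) concern particular algorithms. The latter, like our construction, uses a perturbation that rotates in a hidden plane. The trade-off of Chen et al. (2018) applies to all algorithms, but it is statistical and does not involve the number of queries. Our lower bound starts from the classical tridiagonal quadratic and resisting rotation (Nemirovski and Yudin, 1983; Nesterov, 2004). Its new step shows that stability bounds a method's Krylov polynomial on a complex disc.

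## 2 Preliminaries

### 2.1 Smooth convex optimization

Let $X\subseteq\mathbb R^d$ be closed and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. A differentiable $f$ is $G$-Lipschitz if $\|\nabla f\|_*\le G$ on $X$. It is $\beta$-smooth if $\|\nabla f(x)-\nabla f(y)\|_*\le\beta\|x-y\|$ on $X$. A $\mu$-strongly convex function $\phi$ with minimizer $v$ over a convex set satisfies

$$
\phi(x)\ge\phi(v)+\tfrac\mu2\|x-v\|^2 \tag{1}
$$

on that set. Adding two instances of (1) gives the following.

**Lemma 3.** *If two $\mu$-strongly convex functions differ by a $K$-Lipschitz function, their minimizers are at distance at most $K/\mu$.*

We also use the interpolation theorem of Taylor et al. (2017, Corollary 1). In Euclidean space, finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of one convex $\beta$-smooth function if and only if

$$
f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\tfrac1{2\beta}\|g_i-g_j\|^2\quad\text{for all }i,j. \tag{2}
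$$

The theorem extends to infinite families by applying Arzelà–Ascoli along increasing finite subsets with dense union.

### 2.2 Algorithmic stability

Two samples are *neighbors* if they differ in at most one example. A deterministic algorithm $\mathcal A$ is *$\epsilon$-uniformly stable* if $|\ell(\mathcal A(S);z)-\ell(\mathcal A(S');z)|\le\epsilon$ for all neighbors $S,S'$ and all $z$.

A randomized algorithm is stable *for every seed* if this holds for each fixed value of its randomness. This implies the usual notion of stability in expectation (Hardt et al., 2016).

A *full-gradient method* accesses $S$ only through adaptive queries $x\mapsto(F_S(x),\nabla F_S(x))$. It knows $n$ and the problem parameters, and may use arbitrary measurable rules to choose its queries and its output in $X$.

## 3 Stable acceleration for general norms

Let $R$ be continuous and $1$-strongly convex on $X$, with minimizer $x_0$ and $R(x_0)=0$. Throughout this section, the algorithms minimize over

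$$
X_D=\{x\in X:R(x)\le D^2\}.
$$

By (1), $\|x-x_0\|\le\sqrt2D$ on $X_D$. Each minimization they perform is of a linear function plus a positive multiple of $R$.

We take $n$ and $T$ to be powers of two. Padding with zero losses and rounding up $T$ changes only constants. Define the centered losses

$$
\tilde\ell_i(x)=\ell(x;z_i)-\ell(x_0;z_i)-\nabla\ell(x_0;z_i)\cdot(x-x_0)\ge0 .
$$

> **Algorithm 1: Stable block averaging**
>
> 1. Let $\nu$ be the least power of two with $\nu\ge\max\{1,G/(\beta D)\}$. Set
> $$\lambda=\beta/T^2,\quad m=\min\{n,\nu^2T^4\},\quad q=\min\{m,\max\{T^4,m/\nu\}\},\quad k=n/m.$$
> 2. Split $[n]$ into $m$ equal groups and shuffle each independently. For $j\le k$, let $I_j$ consist of the $j$th index of every group.
> 3. Independently, do the same with $q$ equal groups to obtain $J_1,\dots,J_k$.
> 4. For each $j\le k$, use a separate seed to compute $w_j=\mathrm{Solve}(f^j,\lambda,m)$, where
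> $$f^j(x)=\frac1m\sum_{i\in I_j}\nabla\ell(x_0;z_i)\cdot(x-x_0)+\frac1q\sum_{i\in J_j}\tilde\ell_i(x).$$
> 5. Output $\bar w=\frac1k\sum_jw_j$.

One example affects at most two blocks, so each block needs relative precision only $1/m$, rather than $1/n$. Taking $q<m$ when $G\gg\beta D$ avoids a factor of $\log(G/(\beta D))$. The solver absorbs the remaining logarithm by sampling, and it tests every step, so its accuracy holds for every seed.

> **Algorithm 2: $\mathrm{Solve}(f,\lambda,m)$**, for $f=\frac1q\sum_{i=1}^qf_i$ with each $f_i$ convex and $\beta$-smooth
>
> Set $\rho=q^{1/10}$, $\eta=\min\{\rho/\beta,1/\lambda\}$, $A=0$, $w=x_0$ and $\psi=R$. While $\lambda A<m^2$:
>
> 1. Set $v=\arg\min\psi$, $C=1+\lambda A$ and $a=\sqrt{\eta C(A+\eta)}$. Define
> $$y(u)=\frac{Aw+au}{A+a},\qquad Z(u)=\arg\min_x\{\psi(x)+a\lambda R(x)+a\nabla f(y(u))\cdot x\}.$$
> 2. Using Lemma 5, find $u\in X_D$ with
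> $$\rho\|Z(u)-u\|^2\le\|Z(u)-v\|^2. \tag{3}$$
> 3. Let $l$ be the linearization of $f$ at $y(u)$. Simultaneously update
> $$\psi\gets\psi+a(l+\lambda R),\qquad w\gets y(Z(u)),\qquad A\gets A+a.$$
>
> Return $w$.

In Algorithm 1, the linear part of $f^j$ is computed once and included in each of its $q$ components.

**Theorem 4.** *Suppose each $\ell(\cdot;z)$ is convex, $\beta$-smooth and $G$-Lipschitz on $X$. Then:*

1. *For every seed, Algorithm 1 is $28G^2T^2/(\beta n)$-uniformly stable.*
2. *If a minimizer $x^\star$ of $F_S$ over $X$ has $R(x^\star)\le D^2$, then $\mathbb E F_S(\bar w)-F_S(x^\star)\le104\beta D^2/T^2$.*
3. *The expected number of loss gradients and minimizations is $O(nT)$, with an absolute constant.*

We first analyze Algorithm 2. In each iteration $\psi$ is an affine function plus $CR$, so it is $C$-strongly convex. Since $a\ge\eta$,

$$
\frac{\beta a^2}{A+a}\le\beta\eta C\le\rho C. \tag{4}
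$$

**Lemma 5.** *There is a procedure that always returns a point satisfying (3), using $O(q)$ component gradients and minimizations in expectation.*

*Proof.* Put $h_i(u)=(A+a)f_i(y(u))/C$, $h=\frac1q\sum_ih_i$ and $\chi=(\psi+a\lambda R)/C$. Each $h_i$ is convex and, by (4), $\rho$-smooth. The function $\chi$ is $1$-strongly convex, and $Z(u)$ minimizes $\nabla h(u)\cdot x+\chi(x)$. Thus $Z$ is $\rho$-Lipschitz by Lemma 3, and it fixes $u^\star=\arg\min(h+\chi)$.

Let $\Delta=\|u^\star-v\|$. Every $u$ with

$$
\|u-u^\star\|^2\le\Delta^2/(16\rho^3) \tag{5}
$$

satisfies (3). Indeed, $\|Z(u)-u\|\le2\rho\|u-u^\star\|\le\Delta/(2\sqrt\rho)$, while $\|Z(u)-v\|\ge\Delta-\rho\|u-u^\star\|\ge\Delta/2$.

A *trial* runs as follows. Let $b=192\sqrt q$, $K=b^2$ and $\tilde\chi(x)=\chi(x)+\nabla h(v)\cdot x$. For $j=1,\dots,K$, draw $i_j$ uniformly and set

$$
u_j=\arg\min_x\Big\{\sum_{s<j}g_s\cdot x+(b+j)\tilde\chi(x)\Big\},\qquad g_j=\nabla h_{i_j}(u_j)-\nabla h_{i_j}(v).
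$$

The trial proposes $\bar u=\frac1K\sum_ju_j$.

Let $\Gamma_j(x)=\sum_{s\le j}g_s\cdot x+(b+j)\tilde\chi(x)$. As $u_j$ minimizes $\Gamma_{j-1}+\tilde\chi$, (1) gives

$$
\min\Gamma_j\ge\min\Gamma_{j-1}+\tilde\chi(u_j)+g_j\cdot u_j-\frac{\|g_j\|_*^2}{2b}.
$$

Summing and using $\min\Gamma_K\le\Gamma_K(u^\star)$,

$$
\sum_j\big[g_j\cdot(u_j-u^\star)+\tilde\chi(u_j)-\tilde\chi(u^\star)\big]\le b\big(\tilde\chi(u^\star)-\min\tilde\chi\big)+\sum_j\frac{\|g_j\|_*^2}{2b}.
$$

By convexity of $h$ and (1), the $j$th term on the left has conditional expectation at least $\frac12\|u_j-u^\star\|^2$. The point $u^\star$ minimizes $\tilde\chi(x)+(\nabla h(u^\star)-\nabla h(v))\cdot x$, so (1) gives $\tilde\chi(u^\star)-\min\tilde\chi\le\rho^2\Delta^2/2$. Also $\|g_j\|_*^2\le2\rho^2(\|u_j-u^\star\|^2+\Delta^2)$. Writing $\Sigma=\sum_j\mathbb E\|u_j-u^\star\|^2$, we obtain

$$
\frac\Sigma2\le\frac{b\rho^2\Delta^2}2+\frac{\rho^2}b(\Sigma+K\Delta^2).
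$$

Since $b=192\rho^5\ge4\rho^2$,

$$
\mathbb E\|\bar u-u^\star\|^2\le\frac\Sigma K\le\frac{6\rho^2\Delta^2}b=\frac{\Delta^2}{32\rho^3}.
$$

By Markov's inequality, a trial satisfies (5) with probability at least $1/2$.

Repeat trials until (3) holds. Each trial and its test cost $O(q)$. After $q$ failures, run one trial with $h$ in place of every $h_{i_j}$. The same estimate then holds deterministically, so this trial succeeds. It costs $O(q^2)$ and is needed with probability at most $2^{-q}$. ∎

**Lemma 6.** *Let $\Phi=f+\lambda R$. For every seed, Algorithm 2 stops after $O\big((1+\sqrt{\beta/(\lambda\rho)})\log(2m)\big)$ iterations, and*

$$
\Phi(w)-\Phi(x)\le\lambda R(x)/m^2\qquad\text{for all }x\in X_D.
$$

*Proof.* We show by induction that $A\Phi(w)\le\min\psi$, which holds initially. Let $v'=Z(u)$ and $w'=y(v')$. The updated function $\psi'$ is minimized at $v'$, so

$$
\begin{aligned}
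\min\psi'&\ge A\Phi(w)+\tfrac C2\|v'-v\|^2+a\big(l(v')+\lambda R(v')\big)\\
&\ge(A+a)\big(l(w')+\lambda R(w')\big)+\tfrac{\rho C}2\|v'-u\|^2\\
&\ge(A+a)\Phi(w').
\end{aligned}
$$

The second inequality uses convexity and (3). The third uses smoothness, (4) and $w'-y(u)=\frac a{A+a}(v'-u)$. Convexity also gives $\psi\le R+A\Phi$, and the accuracy claim follows from $\lambda A\ge m^2$.

For the iteration count, put $\tilde A=A+\eta$, so that $C\ge\max\{1,\lambda\tilde A\}$. Each iteration increases $\sqrt{\tilde A}$ by at least $\sqrt\eta/3$, and multiplies $\tilde A$ by at least $1+\sqrt{\lambda\eta}$. By the first fact, $\lambda\tilde A\ge1$ after $\lceil3/\sqrt{\lambda\eta}\rceil$ iterations. By the second, $\lambda\tilde A\ge m^2+1$ after $O(\log(2m)/\sqrt{\lambda\eta})$ more. ∎

*Proof of Theorem 4.* On $X_D$, the choice of $\nu$ gives

$$
\|\nabla\tilde\ell_i\|_*\le\min\{2G,\sqrt2\beta D\}\le4G/\nu\le4\beta D. \tag{6}
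$$

Let $\hat x_j$ minimize $f^j+\lambda R$. Comparing it with $x_0$ and using $\tilde\ell_i\ge0$, we get $\lambda R(\hat x_j)\le G\|\hat x_j-x_0\|\le G\sqrt{2R(\hat x_j)}$. Lemma 6 and (1) therefore give

$$
\|w_j-\hat x_j\|\le\frac{\sqrt{2R(\hat x_j)}}m\le\frac{\min\{2G/\lambda,\sqrt2D\}}m. \tag{7}
$$

*Stability.* Fix the seed and replace one example. Its index lies in one $I_j$ and at most one $J_j$, and all other blocks return the same points as before. By (6) and $q\ge m/\nu$, an affected $f^j$ changes by a function with Lipschitz constant at most $2G/m+8G/(\nu q)\le10G/m$.

By Lemma 3 and (7), an affected $w_j$ moves by at most $14G/(m\lambda)$. Hence $\bar w$ moves by at most $28G/(n\lambda)$. Multiplying by $G$ proves the first claim.

*Convergence.* Fix $j$ and write $f=f^j$ and $w=w_j$. The function $f$ is a sum of $m+q$ independent terms $\phi_r$, one for each group, and $\mathbb Ef=F_S-F_S(x_0)$. Each $\phi_r$ is $K_r$-Lipschitz, with $K_r=G/m$ for linear terms and $K_r=4\beta D/q$ for centered terms. In both cases the bound in (7) is at most $2K_r/\lambda$.

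Replace $\phi_r$ by an independent copy $\phi_r'$ and call the resulting output $w^{(r)}$. Lemma 3 and (7) give $\|w-w^{(r)}\|\le6K_r/\lambda$. The pairs $(\phi_r,w)$ and $(\phi'_r,w^{(r)})$ have the same law, so

$$
\mathbb E[\phi'_r(w)-\phi_r(w)]=\mathbb E[\phi'_r(w)-\phi'_r(w^{(r)})]\le6K_r^2/\lambda.
$$

Summed over $r$, the left side equals $\mathbb E[F_S(w)-F_S(x_0)-f(w)]$. We bound the two kinds of terms separately.

- If $m=n$, the linear terms are deterministic and contribute zero. Otherwise $m=\nu^2T^4$, and they contribute at most $6G^2/(m\lambda)\le6\lambda D^2$.
- If $q=n$, the centered terms contribute zero. Otherwise $q\ge T^4$, and they contribute at most $96\beta^2D^2/(q\lambda)\le96\lambda D^2$.

Lemma 6 gives $f(w)\le f(x^\star)+2\lambda D^2$. Thus $\mathbb EF_S(w)-F_S(x^\star)\le104\lambda D^2$, and convexity gives the same bound for $\bar w$.

*Cost.* By Lemmas 5 and 6, the expected cost is

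$$
O\Big(n+n\,\frac qm\log(2m)\,\big(1+Tq^{-1/20}\big)\Big).
$$

Since $q\le m$, we have $\frac qm\log(2m)=O(\log(2q))$, so the term containing $Tq^{-1/20}$ is $O(nT)$. Moreover, either $q\le T^4$, or $q=m/\nu$ and $\frac qm\log(2m)\le\nu^{-1}\log(2\nu^2T^4)$. In both cases $\frac qm\log(2m)=O(\log(2T))$. The total is $O(nT)$. ∎

## 4 Lower bound for full-gradient methods

In this section $X$ is the Euclidean unit ball of $\mathbb R^d$. The examples are all convex, $1$-smooth functions on $\mathbb R^d$ that are $1$-Lipschitz on $X$, with $\ell(x;z)=z(x)$. Linear functions are among them, so the outputs of a $(\tau/n)$-uniformly stable method on neighboring samples are at distance at most $\tau/n$. The letter $C$ now denotes absolute constants.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3T^2$ and $L=\min\{T,\log(n/T^2)\}$, and let $d$ be sufficiently large in terms of $n$ and $T$. Suppose a deterministic full-gradient method makes $T$ queries, is $(\tau/n)$-uniformly stable, and has error at most $\varepsilon$ on every sample of size $n$. Then*

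$$
\varepsilon\ge\frac{cL}{T^2\log(2+\tau L/T^2)}.
$$

Taking $\tau=O(T^2)$ gives the lower bound in Theorem 2. Taking $L=T$ rules out error $O(T^{-\gamma})$ with stability $O(T^\gamma/n)$ for every $\gamma>1$.

The proof attaches a polynomial to a run of the method on a quadratic. Accuracy constrains this polynomial on the real line, and stability constrains it on a complex disc.

We may assume $0<\varepsilon\le1/256$. Set

$$
m=2T+3,\qquad N=\min\Big\{m,\Big\lfloor\frac1{16\sqrt\varepsilon}\Big\rfloor\Big\},\qquad a=\frac1{\sqrt N},\qquad b=\frac a4e_1,\qquad\mu=\frac1{8m^2}.
$$

Let $H=\frac14\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$. It satisfies $(m+1)^{-2}I\preceq H\preceq I$ and $\langle x,Hx\rangle\ge x_m^2/4$.

View $V=\mathbb R^m\oplus\mathbb C$ as a real Euclidean space with basis $e_1,\dots,e_{m+2}$. Let $\Pi:V\to\mathbb C$ be the coordinate projection, and extend $H$ by zero on $\mathbb C$. For a linear isometry $U:V\to\mathbb R^d$, define

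$$
f_U(x)=\tfrac12\langle U^\top x,HU^\top x\rangle-\langle Ub,x\rangle+\tfrac\mu2\|x\|^2 .
$$

The *run on $U$* is the run on $n$ copies of the example $f_U/16$.

**Lemma 8.** *Each isometry $Q:V\to\mathbb R^d$ determines an isometry $U=U(Q)$ such that, in the run on $U$, the map $U^\top$ sends all queries and the output into $\operatorname{span}(e_1,\dots,e_T)$. If $Q$ is uniformly random, then $\|U(Q)-Q\|\to0$ in probability as $d\to\infty$, uniformly over methods.*

*Proof.* Let $x_t$ be the $t$th query for $t\le T$, and the output for $t>T$. Define $u_t=Ue_t$ by projecting $Qe_t$ orthogonally to $u_1,\dots,u_{t-1},x_1,\dots,x_t$ and normalizing. If the projection vanishes, take any unit vector orthogonal to these.

Since $x_t\perp u_j$ for $j\ge t$ and $H$ is tridiagonal, the answer to $x_t$ involves only $u_1,\dots,u_t$. The construction is therefore consistent and has the first property.

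Given $Qe_1,\dots,Qe_{t-1}$, the subspace being removed is fixed and has dimension at most $2t$. The vector $Qe_t$ is uniform on the unit sphere of a subspace of dimension $d-t+1$. The removed component thus has expected squared norm at most $2t/(d-t+1)$. ∎

Define polynomials by $P_0=0$, $P_1=1$ and $2P_j-P_{j-1}-P_{j+1}=4\zeta P_j$. If $\zeta=\sin^2(\theta/2)$, then

$$
P_j(\zeta)=\frac{\sin j\theta}{\sin\theta},\qquad P_{j+1}(\zeta)-P_j(\zeta)=\frac{\cos((j+\frac12)\theta)}{\cos(\theta/2)}. \tag{8}
$$

For complex $|\zeta|\le1$ we can choose $|\theta|\le\pi\sqrt{|\zeta|}$.

Let $\hat x$ be the output of the run on $U=U(Q)$, and put

$$
\alpha=U^\top\hat x,\qquad p(\zeta)=\frac4a\sum_{j=1}^T\alpha_jP_j(\zeta),\qquad r(\zeta)=1-\zeta p(\zeta).
$$

The next lemma records what accuracy implies.

**Lemma 9.** *For every $Q$, we have $1/(32\sqrt\varepsilon)\le N\le2T+2$, and*

$$
\int_{-1/2}^{1/2}r(s^2)^2\,ds\le\frac4N,\qquad|r(\zeta)|\le4\sqrt{T/N}\,e^{2\pi T\sqrt{|\zeta|}}\quad\text{for }|\zeta|\le\tfrac14.
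$$

*Proof.* Put $\alpha_0=a$ and $\delta_j=(\alpha_j-\alpha_{j+1})/a$ for $0\le j\le T$. Then $\sum_j\delta_j=1$ and $f_U(\hat x)\ge\frac{a^2}8(\sum_j\delta_j^2-1)$.

The point $\sum_{j=1}^Na(1-j/N)u_j$ lies in $X$ and has value at most $\frac{a^2}8(\frac1N-1)+\frac\mu2$. Accuracy therefore gives

$$
\sum_j\delta_j^2\le\frac1N+4N\mu+128N\varepsilon\le\frac2N.
$$

By Cauchy–Schwarz, $N\le2T+2<m$. Hence $N=\lfloor1/(16\sqrt\varepsilon)\rfloor\ge1/(32\sqrt\varepsilon)$.

The recurrence and summation by parts give $r=\sum_j\delta_j(P_{j+1}-P_j)$. By (8) and orthogonality of the cosines on $[0,\pi]$,

$$
\int_{-1}^1r(s^2)^2\sqrt{1-s^2}\,ds=\frac\pi2\sum_j\delta_j^2\le\frac\pi N .
$$

This proves the integral bound. The pointwise bound follows from (8) and $\sum_j|\delta_j|\le2\sqrt{T/N}$. ∎

Set $\omega=(L/(100T))^2$ and $\mathbb D=\{\zeta:|\zeta-\omega|\le\omega\}$. For each nonreal point of this disc, we join the quadratic and a reflected copy of it into one smooth convex function.

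**Lemma 10.** *There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$ and $\zeta\in\mathbb D\setminus\mathbb R$. Define $W:\mathbb R^m\to\mathbb C$ by $Wx=\frac1{an}\sum_jx_jP_j(\zeta)$. There are a symmetric orthogonal map $M$ and a symmetric map $\hat H$ on $V$ such that:*

1. *$\hat H=H$ on $\operatorname{span}(e_1,\dots,e_T)$, and $\|Mb-b\|=1/(2n)$.*
2. *$\Pi M$ maps $\mathbb R^m$ onto $\mathbb C$, and $|\Pi Mx|\ge|Wx|$ for $x\in\mathbb R^m$.*
3. *Some convex $4$-smooth $\Psi:V\to\mathbb R$ agrees in value and gradient with $\frac12\langle x,\hat Hx\rangle$ on $\mathbb R^m$, and with $\frac12\langle x,M\hat HMx\rangle$ on $M\mathbb R^m$.*

*Proof.* For $j\le m+1\le6T$, (8) gives $|P_j(\zeta)|\le je^{j|\theta|}\le6Te^{L/2}$. Thus both $\|W\|$ and $|P_{m+1}(\zeta)|/(an)$ are at most $CT^2e^{L/2}/n\le Ce^{-L/2}$. Choose $L_0\ge1$ so that this is at most $1/(4L)$.

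Treat $W$ as a real linear map, and define

$$
J=(I-WW^\top)^{1/2},\qquad Y(x,\xi)=Wx+J\xi,\qquad M=I-2Y^\top Y,
$$

$$
v=\frac{J^{-1}P_{m+1}(\zeta)}{4an},\qquad\hat H(x,\xi)=\big(Hx-\langle v,\xi\rangle e_m,\,-x_mv\big).
$$

Then $J\succeq I/2$ and $|v|\le1/2$. Since $YY^\top=I$, the map $M$ is orthogonal and $\|Mb-b\|=2|Wb|=1/(2n)$. This gives the first claim.

On $\mathbb R^m$ we have $\Pi M=-2JW$. The map $W$ is onto because $P_1=1$ and $P_2=2-4\zeta\notin\mathbb R$. This gives the second claim.

For the third, the recurrence yields $WHx=\zeta Wx+x_mP_{m+1}(\zeta)/(4an)$. Hence, for $x\in\mathbb R^m$,

$$
Y\hat Hx=\zeta Wx,\qquad\|\hat Hx\|^2=\|Hx\|^2+|v|^2x_m^2\le2\langle x,Hx\rangle. \tag{9}
$$

We check (2) with $\beta=4$. For two points in the same subspace it follows from the inequality in (9). By symmetry under $M$, it remains to take $x$ as the first point and $Mx'$ as the second, where $x,x'\in\mathbb R^m$.

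Put $y=Wx$, $y'=Wx'$ and $\kappa=\langle x-x',H(x-x')\rangle$. By (9), the left side of (2) equals $\kappa/2+2\langle\zeta y',y\rangle$, and

$$
\|\hat Hx-M\hat Hx'\|^2=\|\hat H(x-x')\|^2+4|\zeta|^2\langle y',y\rangle\le2\kappa+4|\zeta|^2\langle y',y\rangle .
$$

It therefore suffices to show that $\kappa/4+2\langle\zeta'y',y\rangle\ge0$, where $\zeta'=\zeta-|\zeta|^2/4$.

On $\mathbb D$ we have $|\zeta|^2\le2\omega\operatorname{Re}\zeta$. It follows that $\operatorname{Re}\zeta'\ge\frac12\operatorname{Re}\zeta>0$ and $|\zeta'|\le|\zeta|$, so

$$
\langle\zeta'y',y\rangle\ge\operatorname{Re}\zeta'\,|y|^2-|\zeta'||y||y-y'|\ge-\frac{|\zeta'|^2}{4\operatorname{Re}\zeta'}|y-y'|^2\ge-\omega|y-y'|^2 .
$$

Finally, $\omega|y-y'|^2\le\omega(m+1)^2\|W\|^2\kappa\le L^2\|W\|^2\kappa\le\kappa/16$. ∎

We can now use stability.

**Lemma 11.** *If $L\ge L_0$ and $d$ is sufficiently large, there is a $Q$ for which $|p|\le8(\tau+1)$ on $\mathbb D$.*

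*Proof.* Fix a nonreal $\zeta\in\mathbb D$ and take the objects of Lemma 10. Draw $Q$ uniformly, and let $U=U(Q)$ and $U'=U(QM)$. Below, $o(1)$ denotes convergence to zero in probability as $d\to\infty$, with $n,T,\zeta$ fixed. Since $QM$ is also uniform, Lemma 8 gives $\|U'-UM\|=o(1)$.

We construct neighboring samples that reproduce the runs on $U$ and $U'$. Let $\Gamma:\mathbb C\to\mathbb R^m$ be a right inverse of $\Pi M$, and put

$$
\Lambda=U^\top+\Gamma\big(\Pi U'^\top-\Pi MU^\top\big).
$$

Then $\Pi\Lambda=\Pi U^\top$, $\Pi M\Lambda=\Pi U'^\top$ and $\|\Lambda-U^\top\|=o(1)$. In particular, $\Lambda$ maps the queries of the first run into $\mathbb R^m$, and those of the second into $M\mathbb R^m$. The symmetric matrices

$$
E=U\hat HU^\top-\Lambda^\top\hat H\Lambda,\qquad E'=U'\hat HU'^\top-\Lambda^\top M\hat HM\Lambda
$$

have norm $o(1)$. Define

$$
\begin{aligned}
F(x)&=\Psi(\Lambda x)+\tfrac12\langle x,(E+\mu I)x\rangle-\langle Ub,x\rangle,\\
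F'(x)&=\Psi(\Lambda x)+\tfrac12\langle x,(E'+\mu I)x\rangle-\langle U'b,x\rangle.
\end{aligned}
$$

By Lemma 10, $F$ has the value and gradient of $f_U$ at every query of the first run. The same holds for $F'$ and $f_{U'}$ in the second run. On the empirical risks $F/16$ and $F'/16$, the method therefore returns the outputs $\hat x$ and $\hat x'$ of these two runs.

Let $\phi(x)=\frac12\|E'-E\|\,\|x\|^2$. Form two samples whose first $n-1$ examples equal $\frac n{16(n-1)}(F-\phi)$. Let their last examples be $\frac n{16}\phi$ and $\frac n{16}(\phi+F'-F)$, respectively. Their empirical risks are $F/16$ and $F'/16$. With probability tending to one, all these examples are admissible:

- The function $F-\phi$ is convex, because $\mu>0$ is fixed. It is $5$-smooth, and its gradient at $0$ has norm at most $1/4$.
- The last examples are convex quadratics with Hessians of norm $o(1)$. Their gradients at $0$ have norm at most $1/32+o(1)$.

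Stability now gives $\|\hat x-\hat x'\|\le\tau/n$. We have $\Pi U'^\top\hat x'=0$ and $\Pi U'^\top\hat x=\Pi M\alpha+o(1)$. Hence

$$
\frac{|p(\zeta)|}{4n}=|W\alpha|\le|\Pi M\alpha|\le\frac\tau n+o(1),
$$

and $|p(\zeta)|\le4(\tau+1)$ with probability tending to one.

The polynomial $p$ depends on $Q$ but not on $\zeta$. By a union bound, some $Q$ satisfies this estimate throughout a fixed finite $\omega/(2T)$-net of $\mathbb D$ consisting of nonreal points. Bernstein's inequality, $\max_{\mathbb D}|p'|\le(T/\omega)\max_{\mathbb D}|p|$, shows that the maximum on $\mathbb D$ is at most twice the maximum on the net. ∎

*Proof of Theorem 7.* Let $B=T^2/L\ge1$ and $k=\lceil\log(2+\tau/B)\rceil$. By Lemma 9, it suffices to prove $N^2\le CkB$. This is immediate if $N^2\le B$. It follows from $N\le4T$ if $L\le\max\{k,L_0\}$. Assume neither holds, and take $Q$ from Lemma 11.

On $|\zeta-\omega|\le\omega$ we have $|p|\le8Be^k$. On $|\zeta-\omega|=4\omega$ we have $3\omega\le|\zeta|\le5\omega$, so Lemma 9 and $T/N\le\sqrt L$ give

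$$
|p|\le\frac{1+|r|}{3\omega}\le Be^{CL}.
$$

Hadamard's three-circles theorem gives $|p|\le Be^{Ck}$ on $|\zeta-\omega|\le\omega(1+k/L)$. Consequently,

$$
|r(\zeta)|\le e^{Ck}\qquad\text{for }|\zeta|\le\frac{\omega k}L=\frac k{10^4B}.
$$

Let $h=\frac12\sqrt{\omega k/L}$ and $g(s)=r(h^2s^2)$. Then $g(0)=1$ and $|g|\le e^{Ck}$ on $|s|\le2$. By Cauchy's estimates, the Taylor polynomial $g_K$ of degree $K$ is within $e^{Ck}2^{-K}$ of $g$ on $[-1,1]$.

The orthonormal Legendre polynomials have absolute value at most $1$ at zero. Expanding $g_K$ in them and applying Cauchy–Schwarz,

$$
1=g_K(0)^2\le(K+1)\int_{-1}^1g_K^2 .
$$

Taking $K$ to be a sufficiently large constant multiple of $k$, we get $\int_{-1}^1g^2\ge1/(4(K+1))$. Lemma 9 gives $\int_{-1}^1g^2\le4/(hN)$. Hence $N\le Ck/h\le C\sqrt{kB}$. ∎

## 5 An optimal full-gradient method for large samples

The bound of Theorem 7 is attained when $L=T$, by applying momentum only a few times. We work in Euclidean geometry.

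> **Algorithm 3: Gradient descent with occasional momentum**
>
> Given $1\le K\le T$, set $s=\lfloor T/K\rfloor$. Let $\mathcal P(y)$ be the result of projecting $y$ onto $X$ and then taking $s$ projected gradient steps on $F_S$ with step size $1/\beta$. Starting from $x_{-1}=x_0\in X$, compute
> $$x_{k+1}=\mathcal P\Big(x_k+\frac{k-1}{k+2}(x_k-x_{k-1})\Big),\qquad k=0,\dots,K-1,$$
> and output $x_K$.

**Theorem 12.** *Suppose the losses are convex and $\beta$-smooth on $\mathbb R^d$, and $G$-Lipschitz on $X$. Algorithm 3 makes at most $T$ queries, is $3^KG^2T/(\beta n)$-uniformly stable, and satisfies*

$$
F_S(x_K)-F_S(x^\star)\le\frac{4\beta\|x_0-x^\star\|^2}{KT}.
$$

*Proof.* A projected gradient step $x\mapsto x^+$ does not increase $F_S$. It also satisfies $F_S(x^+)-F_S(u)\le\frac\beta2(\|x-u\|^2-\|x^+-u\|^2)$ for all $u\in X$. Summing over $s$ steps,

$$
F_S(\mathcal P(y))-F_S(u)\le\frac\beta{2s}\big(\|y-u\|^2-\|\mathcal P(y)-u\|^2\big).
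$$

We now follow the argument of Beck and Teboulle (2009). Put $\theta_k=2/(k+2)$, $v_k=x_{k-1}+\frac{k+1}2(x_k-x_{k-1})$ and $\varepsilon_k=F_S(x_k)-F_S(x^\star)$. The input to $\mathcal P$ in round $k$ is $(1-\theta_k)x_k+\theta_kv_k$. Choosing $u=(1-\theta_k)x_k+\theta_kx^\star$ and dividing by $\theta_k^2$ gives

$$
\frac{(k+2)^2}4\varepsilon_{k+1}\le\frac{k(k+2)}4\varepsilon_k+\frac\beta{2s}\big(\|v_k-x^\star\|^2-\|v_{k+1}-x^\star\|^2\big).
$$

Summing yields $\varepsilon_K\le2\beta\|x_0-x^\star\|^2/(s(K+1)^2)$. The error bound follows since $s\ge T/(2K)$.

Projected gradient steps are nonexpansive, and the gradients of neighboring empirical risks differ by at most $2G/n$. Let $d_k$ be the largest distance between corresponding iterates up to $x_k$ on neighboring samples. Then $d_0=0$ and $d_{k+1}\le3d_k+2Gs/(\beta n)$. Hence $d_K\le3^KGT/(\beta n)$, and multiplying by $G$ gives the stability bound. ∎

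For $T\ge3$, the choice $K=\lfloor\log_3T\rfloor$ gives stability $G^2T^2/(\beta n)$ and error $O(\beta\|x_0-x^\star\|^2/(T\log T))$. By Theorem 7, this rate is optimal up to constants for $n\ge T^2e^T$ and $\beta=G=D=1$. This completes the proof of Theorem 2.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
- A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. *COLT*, 2022.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
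- J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. Preprint, 2021.
- A. Elisseeff, T. Evgeniou and M. Pontil. Stability of randomized learning algorithms. *JMLR*, 2005.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
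- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
- S. Vary, D. Martínez-Rubio and P. Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. *AISTATS*, 2025.
- J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. *COLT*, 2017.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- L. Zhang, J. Yang, A. Karbasi and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. *NeurIPS*, 2023.
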